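# Cumulants of All Orders and BER Approximations with Uniform Relative Error for LMMSE Detectors on Correlated MIMO Channels

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Signal-to-Noise Ratio (SNR) at the output of the Linear Minimum Mean-Square Error (LMMSE) receiver, on a Rayleigh channel whose users share one receive correlation matrix. Kammoun, Kharouf, Hachem and Najim found its first three asymptotic moments for proportionally growing dimensions, fixed noise, and bounded correlations and powers. We extend their theorem to cumulants of all orders, and replace its assumptions by one condition on an explicit effective dimension $n$. If $n\ge Cr$, where $C$ is an absolute constant, the $r$th cumulant equals its deterministic approximation up to a relative error $C^r/n$, whatever the dimensions, correlations, powers and noise level. The rate $1/n$ is optimal for every $r\ge2$, and we identify the next term. If $n\ge C$, the Laplace transform of the SNR and the QPSK Bit Error Rate (BER), with the residual interference treated as Gaussian, are approximated with relative error $C/n$. Under a stronger condition, we also bound the relative error of an outage approximation at all thresholds below the deterministic SNR.

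**Index Terms:** Large random matrices, correlated channels, cumulants, BER, outage probability, LMMSE receiver, saddle point method.

## I. Introduction

The BER and the outage probability of a linear receiver are determined by the law of its output SNR. For the LMMSE receiver, this law is given by a classical formula when the antennas are uncorrelated [6], and it is asymptotically Gaussian in large systems [2], [3]. Since the Gaussian approximation is poor for small arrays, Li *et al.* [4] fitted a generalized Gamma law to three moments. Using the tools of [5], Kammoun *et al.* [1] computed these moments under receive correlation. Their theorem requires proportional dimensions, a fixed noise level, bounded spectral norms, and normalized traces bounded from below.

The closest later work is that of Moustakas and Kazakopoulos [7]. They derived approximations of the moment generating function, the density and the BER, in a model that also allows user-dependent correlations. The approximation of the Laplace transform used below is theirs. Their derivation is carried out for proportional dimensions and relies on a central limit theorem that they do not formally prove. Their errors are stated as absolute errors at fixed parameters. In another field, Cheng and Montanari [8] and Misiakiewicz and Saeed [9] obtained dimension-free multiplicative approximations for ridge regression. These concern the typical values of resolvent functionals, not their higher cumulants.

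These results do not say when the formulas can be trusted at high input SNR, with strong correlation, or with very unequal powers. The question matters: in Section V, the third moment of [1] is wrong by a factor $9/2$ for arbitrarily large arrays when the noise vanishes.

We show that a single number $n$ controls the accuracy of all the cumulants. This number tends to infinity exactly when the formulas of [1] predict that the SNR concentrates. The proof starts from an exact expression of the density as a sum of positive terms. We then estimate this expression on contours whose decay does not depend on the spectra.

*Paper organization.* Section II describes the model. Section III treats the BER and the outage probability. Section IV contains the main theorem, and Section V shows that its rate is optimal. The proofs are in the appendices.

## II. System Model and SNR Expression

A base station with $N$ antennas detects user $0$ in the presence of $K$ interferers and of white noise of variance $\rho>0$. As in [1], the channel matrix is $K^{-1/2}\boldsymbol\Psi^{1/2}\mathbf W\mathbf P^{1/2}$. Here $\mathbf W$ has i.i.d. standard complex Gaussian entries, $\mathbf P=\mathrm{diag}(p_0,\dots,p_K)$, and $\boldsymbol\Psi$ has eigenvalues $d_1\ge\dots\ge d_N$. Null eigenvalues and silent interferers can be discarded, so we take all $d_i$ and $p_j$ positive.

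Put $\lambda_i=K\rho/d_i$, $\mu_j=1/p_j$ and $\boldsymbol\Lambda=\mathrm{diag}(\lambda_i)$. The output SNR is $\beta_K=p_0\beta$, where
$$\beta=\mathbf z^*\mathbf M^{-1}\mathbf z,\qquad \mathbf M=\boldsymbol\Lambda+\sum_{j=1}^K\mu_j^{-1}\mathbf z_j\mathbf z_j^*,$$
and $\mathbf z,\mathbf z_1,\dots,\mathbf z_K$ are independent standard complex Gaussian vectors.

For $s\ge0$, the system
$$\xi=\sum_i\frac1{\lambda_i+\omega},\qquad \omega=s+\sum_j\frac1{\mu_j+\xi}\tag{1}$$
has a unique positive solution $(\xi(s),\omega(s))$. This is [1, Prop. 1], taken from [5], applied to the parameters $\lambda_i+s$. Let $\Gamma=\sum_i(\lambda_i+\omega)^{-2}$ and $\tilde\Gamma=\sum_j(\mu_j+\xi)^{-2}$. Then $\Gamma<\xi/\omega$ and $\tilde\Gamma<\omega/\xi$. So the solution is analytic, also near $s=0$, with
$$\omega'=(1-\Gamma\tilde\Gamma)^{-1},\qquad \xi'=-\Gamma\omega'.$$

Write $x_0=\xi(0)$ and $y_0=\omega(0)$, and define
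$$a_i=\frac{\lambda_1+y_0}{\lambda_i+y_0},\qquad m=\sum_ia_i,\qquad q_r=\frac1m\sum_ia_i^r,\qquad n=\frac m{\omega'(0)}.$$
We call $n$ the *effective dimension*. In the notation of [1], $x_0=\delta/\rho$, $y_0=K\tilde\delta$, and
$$n=\Big(1-\frac{\gamma\tilde\gamma}{\rho^2}\Big)\frac{\mathrm{Tr}\,\mathbf{DT}}{\|\mathbf{DT}\|}.$$
Finally, let
$$I(s)=\int_0^s\xi(t)\,dt,\qquad J(s)=\frac{s\sqrt{\omega'(0)\omega'(s)}}{\omega(s)-\omega(0)},\qquad J(0)=1.$$

Throughout, $C$, $c$ and the constants in $O(\cdot)$ are absolute unless stated otherwise. They may change from line to line.

## III. Bit Error Rate and Outage Probability Approximations

For QPSK symbols, with the residual interference treated as Gaussian, the BER is [1]
$$\mathrm{BER}=\mathbb EQ(\sqrt{\beta_K})=\frac1\pi\int_0^{\pi/2}\mathbb E\exp\Big(-\frac{p_0\beta}{2\sin^2\phi}\Big)d\phi.\tag{2}$$
Let $\mathrm{BER}_\infty$ be obtained from (2) by replacing $\mathbb Ee^{-s\beta}$ with $J(s)e^{-I(s)}$.

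To approximate the density $f$ of $\beta$, set $A(y)=\prod_i(\lambda_i+y)$, $B(x)=\prod_j(\mu_j+x)$, and
$$\Delta(x,y)=A(y)B(x)e^{-xy},\qquad\Delta_0=\Delta(x_0,y_0),$$
$$w(x,y)=\frac1x\sum_i\frac1{(\lambda_i+y)(\lambda_i+y_0)}\Big[\lambda_i+\sum_j\frac{\mu_j}{(\mu_j+x)(\mu_j+x_0)}\Big].$$
For $0<x\le x_0$, let $\hat y\ge y_0$ solve $\sum_i(\lambda_i+\hat y)^{-1}=x$. Define
$$f_\infty(x)=\frac{\Delta_0\,w(x,\hat y)}{\Delta(x,\hat y)}\left(\frac{\omega'(0)}{2\pi\sum_i(\lambda_i+\hat y)^{-2}}\right)^{1/2}.$$
This is a saddle point formula of the type proposed in [7].

**Theorem 1.** *There is an absolute constant $C$ such that the following hold for every system of Section II.*

1. *If $n\ge C$, then*
$$\sup_{s\ge0}\left|\frac{\mathbb Ee^{-s\beta}}{J(s)e^{-I(s)}}-1\right|\le\frac Cn,\qquad\left|\frac{\mathrm{BER}}{\mathrm{BER}_\infty}-1\right|\le\frac Cn.$$
2. *If $nq_2\ge C$, then for all $0<x\le x_0$,*
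$$\left|\frac{f(x)}{f_\infty(x)}-1\right|\le\frac C{nq_2},\qquad\left|\frac{\mathbb P(\beta_K\le p_0x)}{\int_0^xf_\infty}-1\right|\le\frac C{nq_2}.$$

These are relative bounds, so they remain informative however small the BER or the outage probability is. The proof is in Appendix B.

## IV. Asymptotic Moments

### A. Assumptions

Our only assumption is that $n$ is large. The next proposition explains what this means. Let $\alpha=x_0^2/|\xi'(0)|$ be the squared mean divided by the variance, as predicted in [1]. It is the shape parameter of the Gamma fit used there.

**Proposition 1.**

1. *We have $\alpha=n/q_2$ and $n\le\alpha\le n(n+1)$.*
2. *We have $n\ge K\delta/d_1$. Also, $n\ge(k-K)d_k/(2d_1)$ whenever $K<k\le N$.*
3. *We have $q_r\ge(n/N)^{r-1}$. If $n\ge1$, then $nq_r\ge2^{-r}$.*

Thus $n\to\infty$ if and only if $\alpha\to\infty$. The second bound in item 2 involves neither the noise nor the powers.

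Under the assumptions of [1], $\delta\ge K^{-1}\mathrm{Tr}\boldsymbol\Psi/(1+d_1\max_{j\ge1}p_j/\rho)$ is bounded from below. In that regime $n$ is of order $K$, and each $q_r$ is bounded away from zero.

### B. Asymptotic moments computation

Let $\kappa_r$ be the $r$th cumulant of $\beta$. Thus $\kappa_1,\kappa_2,\kappa_3$ are the mean, the variance and the third central moment. Define
$$\kappa_r^{(0)}=(-1)^{r-1}\xi^{(r-1)}(0),\qquad\kappa_r^{(1)}=(-1)^r(\log J)^{(r)}(0).$$
Both are obtained in closed form by differentiating (1).

**Theorem 2.** *There is an absolute constant $C$ such that the following hold for every system of Section II and every integer $r$ with $1\le r\le n/C$.*

1. *Size of the leading term (the upper bound is for $r\ge2$):*
$$q_r\le\frac{n^{r-1}\kappa_r^{(0)}}{(r-1)!\,x_0^r}\le C^rq_2.$$
2. *First order approximation:*
$$\left|\frac{\kappa_r}{\kappa_r^{(0)}}-1\right|\le\frac{C^r}n.$$
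3. *Second order approximation:*
$$\left|\frac{\kappa_r-\kappa_r^{(1)}}{\kappa_r^{(0)}}-1\right|\le\frac{C^r}{n^2q_r}.$$

The proof is in Appendix A.

**Remark 1.** Differentiating (1) gives $\kappa_1^{(0)}=x_0$ and, at $s=0$,
$$\kappa_2^{(0)}=\frac\Gamma{1-\Gamma\tilde\Gamma},\qquad\kappa_3^{(0)}=\frac{2\sum_i(\lambda_i+y_0)^{-3}-2\Gamma^3\sum_j(\mu_j+x_0)^{-3}}{(1-\Gamma\tilde\Gamma)^3}.$$
These are the quantities $\delta/\rho$, $\Omega_K^2/K$ and $\nu_K/K^2$ of [1], so Theorem 2 contains [1, Theorem 1]. With $c_k=\omega^{(k)}(0)/(k!\,\omega'(0))$, the first corrections are
$$\kappa_1^{(1)}=0,\qquad\kappa_2^{(1)}=c_3-c_2^2,\qquad\kappa_3^{(1)}=-6(c_4-2c_2c_3+c_2^3).$$
In the regime of [1], item 3 gives each fixed cumulant with relative error $O(K^{-2})$, with a constant depending on $r$ and on the bounds assumed there. The proof in [1] gives an error $O(K^{-1})$ for $K^2\kappa_3$.

**Corollary 1.** *Along a sequence of systems with $n\to\infty$, the standardized SNR converges in law to $\mathcal N(0,1)$ if and only if $nq_2\to\infty$.*

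*Proof.* We have $\kappa_2^{(0)}=q_2x_0^2/n$. By Theorem 2, the standardized cumulant of order $r\ge3$ is at most a constant depending on $r$ times $(nq_2)^{1-r/2}$. Sufficiency follows by the method of moments.

Since $nq_2\ge1/4$, the standardized fourth moments are bounded. Convergence to the Gaussian law therefore forces the skewness to vanish. The skewness is at least $c\,nq_3(nq_2)^{-3/2}$, and $nq_3\ge1/8$. Hence $nq_2\to\infty$. ∎

**Remark 2.** We do not claim that the factor $C^r$ is optimal. Item 2 is informative for $r$ up to a small multiple of $\log n$. The proof uses both the Gaussian entries and the common correlation matrix.

## V. An Exactly Solvable Example

Take $\boldsymbol\Psi=\mathbf I$, $p_j=1$ and $K=N+k$ with $k\ge1$, and let $\rho\downarrow0$. By the implicit function theorem, the deterministic quantities converge to those of (1) with $\lambda_i=0$:
$$x_0=\frac Nk,\quad n=\frac{Nk}K,\quad q_r=1,\quad\kappa_2^{(0)}=\frac{NK}{k^3},\quad\kappa_3^{(0)}=\frac{2NK(N+K)}{k^5}.$$
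Meanwhile $\beta$ increases to a ratio of independent Gamma variables with shapes $N$ and $k+1$. For $k\ge3$, the moments of this ratio give
$$\frac{\kappa_2}{\kappa_2^{(0)}}\to\frac k{k-1},\qquad\frac{\kappa_3}{\kappa_3^{(0)}}\to\frac{k^2}{(k-1)(k-2)}.$$
For $k=3$ the last ratio is $9/2$, for every $N$. Large dimensions alone therefore do not guarantee accuracy.

In the same limit, identity (4) below gives
$$J(s)^{-2}=1-\frac{k^2}{NK}\big(\xi(s)-x_0\big)^2.$$
The series $\xi(s)-x_0=\sum_{l\ge1}\kappa_{l+1}^{(0)}(-s)^l/l!$ has nonnegative coefficients in $-s$, as shown in Appendix A-C. Keeping one term in the expansion of $\log J$, we get for $r\ge2$
$$\frac{\kappa_r^{(1)}}{r!}\ge\frac{k^2}{2NK}\,\kappa_2^{(0)}\,\frac{\kappa_r^{(0)}}{(r-1)!},\qquad\text{that is,}\qquad\kappa_r^{(1)}\ge\frac r{2k}\kappa_r^{(0)}.$$
Choose $k=N$ large, and then $\rho>0$ small. Item 3 of Theorem 2 yields $\kappa_r/\kappa_r^{(0)}-1\ge r/(8n)$. So the rate $1/n$ in item 2 is optimal for every $r\ge2$.

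## Appendix A. Proof of Theorem 2

### A. Notations

Put $Y_0=\lambda_1+y_0$, $\ell=\lambda_1x_0$, $b_j=x_0/(\mu_j+x_0)$ and $\tau=\sqrt{n/m}\in(0,1]$. By (1),
$$m=x_0Y_0=\ell+\sum_jb_j.$$
Define
$$V_1=\sum_ia_i(1-a_i),\qquad V_2=\ell+\sum_jb_j(1-b_j),\qquad V=V_1+V_2.$$
Then $1-\tau^2=\Gamma(0)\tilde\Gamma(0)=(1-V_1/m)(1-V_2/m)$. Consequently,
$$n=V-\frac{V_1V_2}m,\qquad\max(V_1,V_2)\le n\le V\le2n,\qquad1-\tau^2\le q_2.\tag{3}$$
The number $q_{k+1}$ is the $k$th moment of the $a_i\in(0,1]$ under the weights $a_i/m$. So $q_k$ is nonincreasing, $q_{k+1}^{1/k}$ is nondecreasing, and $q_{k+1}q_{l+1}\le q_{k+l+1}$.

*Proof of Proposition 1.* Since $\Gamma(0)=mq_2/Y_0^2$, we have $\alpha=n/q_2=n(1+V_1/\sum_ia_i^2)$. Item 1 follows from $a_1=1$ and $V_1\le n$.

Next, $n\ge V_2\ge\ell=K\delta/d_1$. Since $a_i\ge d_i/d_1$, we have $V_1\ge(d_k/d_1)(k-m)_+$. Also $V_2\ge(m-K)_+$. Adding these bounds and using $n\ge V/2$ proves item 2.

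Finally, $q_r\ge q_2^{r-1}\ge(m/N)^{r-1}$ and $m\ge n$. If $\tau^2\ge1/2$, then $nq_r=\tau^2\sum_ia_i^r\ge1/2$. Otherwise $q_2>1/2$ by (3), and $q_r\ge2^{1-r}$. ∎

*An identity for $w$.* At $(\xi,\omega)=(\xi(s),\omega(s))$, let
$$S=\sum_i\frac1{(\lambda_i+\omega)(\lambda_i+y_0)},\qquad\tilde S=\sum_j\frac1{(\mu_j+\xi)(\mu_j+x_0)}.$$
By (1), $\xi\,w(\xi,\omega)=(\xi-y_0S)+S(y_0-\xi\tilde S)$. Subtracting (1) at $0$ from (1) at $s$ gives $\xi-x_0=-S(\omega-y_0)$ and $\omega-y_0=s-\tilde S(\xi-x_0)$. Therefore
$$w(\xi,\omega)=1-S\tilde S=\frac s{\omega-y_0},\qquad w(x_0,y_0)=\tau^2.\tag{4}$$
Moreover, (1) says that $(\xi,\omega)$ is a critical point of $\log\Delta(x,y)+sx$. The critical value thus has derivative $\xi(s)$, and
$$\Delta(\xi,\omega)e^{s\xi}=\Delta_0e^{I(s)}.\tag{5}$$

*The phase.* With $U=x/x_0$ and $\tilde U=(\lambda_1+y)/Y_0$,
$$\frac{\Delta(x,y)}{\Delta_0}=e^{\ell(U-1)-m(U\tilde U-1)}\prod_i\big(1+a_i(\tilde U-1)\big)\prod_j\big(1+b_j(U-1)\big).\tag{6}$$
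We use the coordinates
$$U=(1+\tau z_1)e^{z_2},\qquad\tilde U=(1+\tau z_1)e^{-z_2}.\tag{7}$$
On the polydisc $\mathcal D=\{|z_1|,|z_2|<1/4\}$, the right side of (6) equals $e^{n\Phi(z)}$, where
$$n\Phi=\psi_1(\zeta-z_2)+\psi_2(\zeta+z_2)+m(1+2\zeta-e^{2\zeta}),\qquad\zeta=\log(1+\tau z_1),$$
$$\psi_1(t)=\sum_i\big[\log(1-a_i+a_ie^t)-a_it\big],$$
$$\psi_2(t)=\ell(e^t-1-t)+\sum_j\big[\log(1-b_j+b_je^t)-b_jt\big].$$
Each $\psi_k$ vanishes to second order at $0$, and $\psi_k''(0)=V_k$. The second derivative of $\log(1-a+ae^t)$ is $a(1-a)e^t/(1-a+ae^t)^2$. Hence
$$|\psi_k''(t)|\le CV_k\quad(t\in\mathbb C,\ |t|\le1),\qquad\psi_k''(t)\ge V_ke^{-|t|}\quad(t\in\mathbb R).\tag{8}$$
By (3), (8) and $m|\zeta|^2\le Cn$, the function $\Phi$ is bounded on $\mathcal D$ by an absolute constant. This is the source of all the uniformity below.

We have $\Phi(0)=0$, $\nabla\Phi(0)=0$ and
$$\Phi''(0)=\begin{pmatrix}V/m-4&\tau(V_2-V_1)/n\\\tau(V_2-V_1)/n&V/n\end{pmatrix},\qquad\det\Phi''(0)=-4,$$
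where the determinant is computed from (3). Therefore both functions
$$G(u)=\Phi(\mathrm iu_1,u_2),\qquad\tilde G(u)=-\Phi(u_1,\mathrm iu_2)$$
have, at $0$, a Hessian with real part $\succeq\mathbf I$ and determinant $4$.

*The amplitudes.* Let $\mathcal W$ be the cone of nonnegative linear combinations of the functions
$$\frac1{x(\lambda_i+y)},\qquad\frac1{x(\lambda_i+y)(\mu_j+x)}.$$
It contains $w$. On $\mathcal D$ we have $|U-1|,|\tilde U-1|<2/3$, so
$$|g(x,y)|\le Cg(x_0,y_0)\qquad\text{on }\mathcal D,\text{ for all }g\in\mathcal W.\tag{9}$$
For $g\in\mathcal W$ and $x>0$, put
$$\mathcal F_g(x)=\frac1{2\pi\mathrm i}\oint\frac{g(x,y)}{\Delta(x,y)}\,dy,$$
where the contour encloses all the points $-\lambda_i$.

### B. Mathematical tools

The next three propositions are proved in Appendix C. The first is the classical Laplace method, in the uniform form that we need.

**Proposition 2.** *Let $d\in\{1,2\}$. Let $P,X,h$ be bounded holomorphic functions on $\{\max_k|u_k|<1/4\}\subset\mathbb C^d$. Assume $P(0)=0$, $\nabla P(0)=0$ and $\mathrm{Re}\,P''(0)\succeq\mathbf I$. There are $\varepsilon\in(0,1/16)$ and $c>0$ with the following property. For complex $|\sigma|\le c$, the function $P_\sigma=P-\sigma X$ has a critical point $u_\sigma=O(|\sigma|)$, holomorphic in $\sigma$, and for all $\nu\ge1$,*
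$$\Big(\frac\nu{2\pi}\Big)^{d/2}\int_{[-\varepsilon,\varepsilon]^d}he^{-\nu P_\sigma}du=\frac{e^{-\nu P_\sigma(u_\sigma)}}{\sqrt{\det P_\sigma''(u_\sigma)}}\Big(h(u_\sigma)+O\big(\|h\|_\infty/\nu\big)\Big).$$
*The square root is the branch given by the Gaussian integral, and its modulus is bounded above and below. All constants, including $\varepsilon$, depend only on a bound for $|P|$ and $|X|$.*

In our applications this bound is absolute, and so is $\varepsilon$.

**Proposition 3.** *There is $\tilde w\in\mathcal W$ such that $f=(\Delta_0/\tau)\mathcal F_{\tilde w}$. If $n\ge C$, then $\tilde w$ is obtained from $w$ by multiplying each of its terms by a constant of the form $1+O(1/n)$.*

**Proposition 4.** *Let $g\in\mathcal W$ and $n\ge36$, and let $k$ be an integer with $0\le k\le n/12$. Then*
$$\tau\Delta_0\int_0^\infty x^k\mathcal F_g(x)\,dx=\frac n\pi\int_{[-\varepsilon,\varepsilon]^2}x^k(1+\mathrm i\tau u_1)g(x,y)e^{-nG(u)}du+O\big((ex_0)^ke^{-cn}g(x_0,y_0)\big).$$
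*On the right side, $(x,y)$ is given by (7) with $z=(\mathrm iu_1,u_2)$.*

### C. End of proof of Theorem 2

*Step 1: the cumulant generating function.* Write $s=-n\sigma/x_0$, and consider the entire function
$$L(s)=\frac n\pi\int_{[-\varepsilon,\varepsilon]^2}(1+\mathrm i\tau u_1)\frac{\tilde w(x,y)}{\tau^2}e^{-nG(u)-sx}du.$$
Apply Proposition 2 with $P=G$, $X=x/x_0$ and $\nu=n$. Here $nP_\sigma=\log(\Delta/\Delta_0)+sx$. The critical point is therefore the analytic continuation of $(\xi(s),\omega(s))$ to $|\sigma|\le c$, and the critical value is $I(s)$ by (5).

In the variables $(x,y)$, the Hessian determinant of $nP_\sigma$ at this point is $\Gamma\tilde\Gamma-1=-1/\omega'(s)$. The Jacobian of $u\mapsto(x,y)$ is $-2\mathrm i\tau m(1+\mathrm i\tau u_1)$. Hence, at $u=u_\sigma$,
$$\det P_\sigma''=\frac{4(1+\mathrm i\tau u_1)^2}{\tau^2\omega'(s)}.$$
By Proposition 3, (4) and (9), we have $w/\tau^2=O(1)$ and $(\tilde w-w)/\tau^2=O(1/n)$ on $\mathcal D$. Using (4) again, we obtain
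$$L(s)=e^{-I(s)}\big(J(s)+O(1/n)\big),\qquad|\sigma|\le c.$$
The same computation shows that $J$ is holomorphic and bounded on this disc. After reducing $c$, we may assume $|J-1|\le1/2$ there. Also $|I(s)|\le Cn|\sigma|$, because $|\xi|\le Cx_0$.

Let $t_k=\mathbb E\beta^k-(-1)^kL^{(k)}(0)$. Propositions 3 and 4, with $g=\tilde w/\tau^2$, give $|t_k|\le C(ex_0)^ke^{-c_*n}$ for $k\le r$, with an absolute $c_*>0$. The function
$$L_r(s)=L(s)+\sum_{k=0}^rt_k\frac{(-s)^k}{k!}$$
has the same derivatives at $0$ as $\mathbb Ee^{-s\beta}$, up to order $r$. The added sum is at most $C\exp(-c_*n+en|\sigma|)$ in modulus. On a smaller disc $|\sigma|\le c$, whose radius is independent of $r$, we thus have
$$\log L_r(s)=-I(s)+\log J(s)+O(1/n),$$
with a holomorphic error term. Cauchy's inequality yields
$$\big|\kappa_r-\kappa_r^{(0)}-\kappa_r^{(1)}\big|\le\frac{C^rr!}n\Big(\frac{x_0}n\Big)^r.\tag{10}$$

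*Step 2: size of the leading term.* Put $\eta(\sigma)=(y_0-\omega(s))/Y_0$ and $\chi=\xi(s)/x_0-1$. Then $\eta(0)=0$ and $\eta'(0)=1$, and (1) becomes
$$\chi=\sum_{k\ge1}q_{k+1}\eta^k,\qquad\eta=\tau^2\sigma+\frac1m\sum_j\frac{b_j^2\chi}{1+b_j\chi}.\tag{11}$$

We claim that $\eta$ has nonnegative Taylor coefficients. We use the following facts from [12, Chapters 2 and 7].

- Stieltjes functions and complete Bernstein functions form convex cones that contain the nonnegative constants and are closed under pointwise limits.
- A nonzero function is complete Bernstein if and only if its reciprocal is Stieltjes.
- A complete Bernstein function $F$ satisfies $(-1)^{k-1}F^{(k)}\ge0$ on $(0,\infty)$ for $k\ge1$.

Start from the complete Bernstein function $\omega_0(s)=s$ and iterate
$$\omega_{l+1}(s)=s+\sum_j\Big(\mu_j+\sum_i\frac1{\lambda_i+\omega_l(s)}\Big)^{-1}.$$
Each iterate is complete Bernstein. For fixed $s$, the sequence is increasing and bounded, so it converges to $\omega(s)$. Thus $\omega$ is complete Bernstein, which proves the claim.

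By (11), all coefficients of $1+\chi$ are nonnegative, and that of $\sigma^{r-1}$ is at least $q_r$. This coefficient equals $n^{r-1}\kappa_r^{(0)}/((r-1)!\,x_0^r)$, which gives the lower bound in item 1.

On a disc $|\sigma|\le c$ we have $|\eta|\le1/2$, and hence $|\chi|\le q_2$. Cauchy's inequality gives the upper bound. Dividing (10) by the lower bound proves item 3.

*Step 3: size of the correction.* In the new variables, $J=\sigma\sqrt{\eta'(\sigma)}/\eta(\sigma)$. We show that the coefficient of $\sigma^r$ in $\log J$ satisfies
$$\big|[\sigma^r]\log J\big|\le C^rq_{r+1}.\tag{12}$$

If $\tau^2<1/2$, then $q_{r+1}\ge q_2^r\ge2^{-r}$ by (3). In this case (12) follows from Cauchy's inequality and $|J-1|\le1/2$.

Suppose now that $\tau^2\ge1/2$. As a series in $\chi$, the last term of (11) has coefficients of modulus at most $1$. Substitute the first equation of (11) into it. The integer $k$ has $2^{k-1}$ compositions, and $q_{k+1}q_{l+1}\le q_{k+l+1}$. So the coefficient of $\eta^k$ has modulus at most $2^{k-1}q_{k+1}$. The coefficient of $\eta$ is exactly $1-\tau^2$. Hence
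$$\sigma=\eta\Big(1-\sum_{k\ge1}g_k\eta^k\Big),\qquad|g_k|\le2^{k+1}q_{k+2}\le4^kq_{k+1}.$$
Let $\vartheta=q_{r+1}^{1/r}$. Then $|g_k|\le(4\vartheta)^k$ for $k\le r$. The left side of (12) depends only on $g_1,\dots,g_r$, so we may set the other $g_k$ to zero.

Rescaling $(\sigma,\eta)$ to $(\vartheta\sigma,\vartheta\eta)$ leaves $J$ unchanged and gives coefficients bounded by $4^k$. By the inverse function theorem, the resulting $J$ is holomorphic with $|J-1|\le1/2$ for $|\vartheta\sigma|\le c$. Cauchy's inequality proves (12).

By (12) and item 1,
$$|\kappa_r^{(1)}|\le C^rr!\,q_{r+1}(x_0/n)^r\le C^rr\,\kappa_r^{(0)}/n.$$
Together with item 3 and $nq_r\ge2^{-r}$, this proves item 2. ∎

## Appendix B. Proof of Theorem 1

*Item 1.* Proposition 4 with $k=0$ and Proposition 2 with $\sigma=0$ give
$$\int_0^\infty\mathcal F_g(x)\,dx=\frac{g(x_0,y_0)}{\tau\Delta_0}\big(1+O(1/n)\big),\qquad g\in\mathcal W.\tag{13}$$
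Fix $s\ge0$. We apply (13) to the system with parameters $\lambda_i+s$ and to the amplitude $g(x,y)=\tilde w(x,y+s)$, which belongs to the cone of that system.

The function $\Delta$ of the shifted system is $\Delta(x,y+s)e^{sx}$, so its $\mathcal F_g(x)$ is $e^{-sx}\mathcal F_{\tilde w}(x)$. Its base point is $(\xi(s),\omega(s)-s)$. Its $\tau$ is $\omega'(s)^{-1/2}$, and its $\Delta_0$ is $\Delta_0e^{I(s)}$ by (5).

Its effective dimension is at least $n/2$. Indeed, $\omega$ increases and $\xi$ decreases with $s$, so each $a_i$ is nondecreasing and each $b_j$ is nonincreasing. Therefore
$$V=\sum_i(2a_i-a_i^2)-\sum_jb_j^2$$
is nondecreasing in $s$, and (3) applies. We obtain
$$\mathbb Ee^{-s\beta}=\tau^{-1}\sqrt{\omega'(s)}\;\tilde w(\xi,\omega)\,e^{-I(s)}\big(1+O(1/n)\big).$$
All terms of $w(\xi,\omega)$ are positive, so $\tilde w(\xi,\omega)=w(\xi,\omega)(1+O(1/n))$. Identity (4) now gives the first bound. Integrating it in (2) gives the second.

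*Item 2.* Note that $n\ge nq_2$. Put
$$\hat a_i=\frac{\lambda_1+\hat y}{\lambda_i+\hat y}\in[a_i,1],\qquad\nu=\sum_i\hat a_i^2\ge mq_2\ge nq_2.$$
In $\mathcal F_{\tilde w}(x)$, move the contour to the line $y=\hat y+\mathrm i(\lambda_1+\hat y)u$, $u\in\mathbb R$. On this line,
$$\frac{\Delta(x,y)}{\Delta(x,\hat y)}=\prod_i(1+\mathrm i\hat a_iu)e^{-\mathrm i\hat a_iu}=e^{\nu P(u)}.$$
The function $P$ is bounded by an absolute constant for complex $|u|<1/4$, and satisfies $P(0)=P'(0)=0$ and $P''(0)=1$.

For real $u$, the inequality $1+\hat a_i^2u^2\ge(1+u^2)^{\hat a_i^2}$ gives $|e^{-\nu P(u)}|\le(1+u^2)^{-\nu/2}$. Also $|\tilde w(x,y)|\le\frac43\tilde w(x,\hat y)$, both for real $u$ and for complex $|u|<1/4$. The range $|u|>\varepsilon$ thus makes a relative contribution $O(e^{-c\nu})$. Proposition 2 gives
$$f(x)=\frac{\Delta_0}\tau\,\frac{\lambda_1+\hat y}{\sqrt{2\pi\nu}}\,\frac{\tilde w(x,\hat y)}{\Delta(x,\hat y)}\big(1+O(1/\nu)\big).$$
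Replacing $\tilde w$ by $w$ proves the bound on $f$. Integration proves the bound on the outage probability. ∎

## Appendix C. Proofs of Propositions 2, 3 and 4

### A. Proof of Proposition 2

By Cauchy's inequalities, the derivatives of $P$, $X$ and $h$ are controlled on the polydisc of radius $1/8$. Choose $\varepsilon$ so that $\mathrm{Re}\,P_\sigma''\succeq\mathbf I/2$ on the polydisc of radius $2\varepsilon$, for all $|\sigma|\le\varepsilon$. Since $\|P''(0)^{-1}\|\le1$, the implicit function theorem provides $u_\sigma$.

Translate the cube $[-\varepsilon,\varepsilon]^d$ by $u_\sigma$, one coordinate at a time. The connecting pieces lie within $O(|\sigma|)$ of the boundary of the cube, where $\mathrm{Re}\,P\ge\varepsilon^2/4$. For $c$ small, $\mathrm{Re}(P_\sigma-P_\sigma(u_\sigma))\ge\varepsilon^2/8$ on these pieces, so they are negligible.

On the translated cube, write
$$P_\sigma(u_\sigma+v)-P_\sigma(u_\sigma)=Q_2(v)+Q_3(v)+O(|v|^4),$$
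where $v$ is real and $Q_k$ is homogeneous of degree $k$. Both the left side and $Q_2$ have real part at least $|v|^2/4$. After removing the factor $e^{-\nu P_\sigma(u_\sigma)}$, the integrand is
$$e^{-\nu Q_2}\big[h(u_\sigma)+\nabla h(u_\sigma)\cdot v-\nu h(u_\sigma)Q_3\big]+O\big(\|h\|_\infty(|v|^2+\nu|v|^4+\nu^2|v|^6)e^{-\nu|v|^2/4}\big).$$
The odd terms integrate to zero. The remainder contributes $O(\|h\|_\infty\nu^{-1-d/2})$. Extending the Gaussian integral to $\mathbb R^d$ completes the proof. ∎

### B. Proof of Proposition 3

*The exact density.* Let $A_i(y)=A(y)/(\lambda_i+y)$ and $B_j(x)=B(x)/(\mu_j+x)$. With $\partial$ denoting differentiation, define the positive numbers
$$F=[B(\partial)A](0),\qquad F_{i0}=[B(\partial)A_i](0),\qquad F_{ij}=[B_j(\partial)A_i](0).$$
Since $A=(\lambda_i+y)A_i$ and $B'=\sum_jB_j$, we have, for every $i$,
$$F=\lambda_iF_{i0}+\sum_jF_{ij}.\tag{14}$$

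The vector $\mathbf v=\mathbf M^{-1/2}\mathbf z$ satisfies $\|\mathbf v\|^2=\beta$. Its density is $\pi^{-N}\mathbb E[\det\mathbf M\,e^{-\mathbf v^*\mathbf M\mathbf v}]$. Fix $\mathbf v$ and put $x=\|\mathbf v\|^2$. Multiplying the law of $\mathbf z_j$ by $\exp(-|\mathbf v^*\mathbf z_j|^2/\mu_j)$ gives $\mu_j/(\mu_j+x)$ times the Gaussian law with covariance
$$\mathbf C_j=\mathbf I-\frac{\mathbf v\mathbf v^*}{\mu_j+x}.$$

For any matrix $\mathbf X$ and any random vector $\mathbf u$ with $\mathbb E\mathbf u\mathbf u^*=\mathbf C$,
$$\mu\,\mathbb E\det(\mathbf X+\mathbf u\mathbf u^*/\mu)=(\mu+\partial_t)\det(\mathbf X+t\mathbf C)\big|_{t=0}.$$
This holds because the determinant is affine under rank one updates; it is the identity behind the mixed characteristic polynomial of [10]. Applying it $K$ times, we find that the density of $\mathbf v$ is
$$\frac{e^{-\mathbf v^*\boldsymbol\Lambda\mathbf v}}{\pi^NB(x)}\prod_j(\mu_j+\partial_{t_j})\det\Big(\boldsymbol\Lambda+\sum_jt_j\mathbf C_j\Big)\Big|_{t=0}.$$
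With $T=\sum_jt_j$, the determinant equals
$$A(T)-\sum_{i,j}\frac{t_j|v_i|^2A_i(T)}{\mu_j+x}.$$
Its image under the differential operator, at $t=0$, is therefore
$$F-\sum_{i,j}\frac{|v_i|^2F_{ij}}{\mu_j+x}=\frac1x\sum_i|v_i|^2\Big[\lambda_iF_{i0}+\sum_j\frac{\mu_jF_{ij}}{\mu_j+x}\Big],$$
where we used (14). The right side has only nonnegative terms.

Now integrate over $\|\mathbf v\|^2=x$. The image of the measure $\pi^{-N}|v_i|^2e^{-\mathbf v^*\boldsymbol\Lambda\mathbf v}d\mathbf v$ under $\mathbf v\mapsto\|\mathbf v\|^2$ has Laplace transform $1/((\lambda_i+y)A(y))$. Inverting this transform gives $f=(\Delta_0/\tau)\mathcal F_{\tilde w}$, with
$$\tilde w(x,y)=\frac\tau{\Delta_0\,x}\sum_i\frac1{\lambda_i+y}\Big[\lambda_iF_{i0}+\sum_j\frac{\mu_jF_{ij}}{\mu_j+x}\Big].$$

*The coefficients.* It remains to prove that
$$F_{i0}=\frac{\Delta_0\,(1+O(1/n))}{\tau(\lambda_i+y_0)},\qquad F_{ij}=\frac{\Delta_0\,(1+O(1/n))}{\tau(\lambda_i+y_0)(\mu_j+x_0)}.\tag{15}$$
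We treat $F_{ij}$; for $F_{i0}$, omit the factor indexed by $j$.

The operator $e^{\lambda_1\partial}$ is translation by $\lambda_1$. Also,
$$\frac m\pi\int_{\mathbb C}\bar U^kU^le^{-m|U|^2}d^2U=\mathbf 1_{k=l}\,\frac{k!}{m^k},\qquad m=x_0Y_0.$$
Expanding in powers therefore gives
$$F_{ij}=\frac m\pi\int_{\mathbb C}A_i(Y_0\bar U-\lambda_1)B_j(x_0U)e^{\ell U-m|U|^2}d^2U.$$
The integrand is $\Delta(x,y)/((\lambda_i+y)(\mu_j+x))$ evaluated at $\tilde U=\bar U$. This integral and the one in Proposition 4 are scalar counterparts of the two sectors of the supersymmetry method; compare [11].

Write $U=(1+\tau u_1)e^{\mathrm iu_2}$, with $u_1>-1/\tau$ and $|u_2|\le\pi$. This is (7) with $z=(u_1,\mathrm iu_2)$, and $d^2U=\tau(1+\tau u_1)\,du$. Proposition 2 with $P=\tilde G$ shows that the square $[-\varepsilon,\varepsilon]^2$ contributes the right side of (15).

Outside the square we bound (6) in two ways.

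- Apply $|1+t|\le\exp(\mathrm{Re}\,t+|t|^2/2)$ to each factor. Since $\sum_ia_i^2+\sum_jb_j^2=2m-V$, this gives the bound $\exp(-V|U-1|^2/2)$.
- Apply $|1+a(U-1)|\le e^{a(|U|-1)}$, valid for $0\le a\le1$. This gives the bound $\exp(-m(|U|-1)^2)=\exp(-nu_1^2)$.

Each majorant of a factor is at least $e^{-1}$, so deleting the factors indexed by $i$ and $j$ costs at most $e^2$. Moreover $|U-1|\ge|u_2|/\pi$ and $V\ge n$. The geometric mean of the two bounds is thus at most
$$e^2\exp\Big(-\frac{nu_1^2}2-\frac{nu_2^2}{4\pi^2}\Big).$$
The complement of the square makes a relative contribution $O(e^{-cn})$, and (15) follows. ∎

### C. Proof of Proposition 4

For $x>0$, deform the contour defining $\mathcal F_g(x)$ to the parabola
$$\lambda_1+y=\frac{m(1+\mathrm i\theta)^2}x,\qquad\theta\in\mathbb R.$$
Then
$$\int_0^\infty x^k\mathcal F_g(x)\,dx=\frac m\pi\int_{\mathbb R}(1+\mathrm i\theta)e^{m(1+\mathrm i\theta)^2}\int_0^\infty\frac{x^kg(x,y)e^{-\lambda_1x}}{A(y)B(x)}\,\frac{dx}x\,d\theta.$$
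Fubini's theorem applies because $|\lambda_i+y|\ge m/x$ on the parabola. Indeed, the inner integrand is then at most $x^{k+N-1}e^{-\lambda_1x}$, times a constant that depends on the system but not on $\theta$.

For fixed $\theta$, rotate the ray of integration to $\arg x=\arg(1+\mathrm i\theta)$. In the sector swept out, $\mathrm{Re}\,x>0$ and $|\arg(\lambda_1+y)|\le2|\arg(1+\mathrm i\theta)|<\pi$. So there are no poles. The integrand is $O(|x|^{k+N-1})$ at zero and decays exponentially at infinity, so the rotation is valid.

Put $\theta=\tau u_1$ and $x=x_0(1+\mathrm i\theta)e^{u_2}$. This is (7) with $z=(\mathrm iu_1,u_2)$, and we obtain the exact formula
$$\tau\Delta_0\int_0^\infty x^k\mathcal F_g(x)\,dx=\frac n\pi\int_{\mathbb R^2}x^k(1+\mathrm i\tau u_1)g(x,y)\frac{\Delta_0}{\Delta(x,y)}\,du.$$

On this surface, $\mathrm{Re}\,U=e^{u_2}$, $\mathrm{Re}\,\tilde U=e^{-u_2}$ and $\mathrm{Re}(U\tilde U)=1-\tau^2u_1^2$. Bound each factor of (6) from below by its real part. Using (8) and $V\ge n$, we get
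$$\log\Big|\frac\Delta{\Delta_0}\Big|\ge nu_1^2+\psi_1(-u_2)+\psi_2(u_2)\ge nu_1^2+n\big(e^{-|u_2|}-1+|u_2|\big)\ge nE(u),$$
where $E(u)=u_1^2+\frac13\min(u_2^2,|u_2|)$.

In the same way, $|g(x,y)|\le e^{3|u_2|}g(x_0,y_0)$. Furthermore $|1+\mathrm i\tau u_1|\le e^{u_1^2/2}$ and $u_1^2+|u_2|\le3E+1$. The integrand is therefore at most
$$C(ex_0)^kg(x_0,y_0)\,e^{-(n-3k-9)E(u)}.$$
Our assumptions give $n-3k-9\ge n/2$, and $E\ge\varepsilon^2/3$ outside $[-\varepsilon,\varepsilon]^2$. Integrating over the complement of this square gives the stated error. ∎
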